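# The Exact Cost of Learning to Bid in Proportional Allocation Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Kelly auction, each bidder pays its bid and receives a proportional share of a divisible resource. The existing regret bounds for a bidder with logarithmic utility diverge as the minimum bid tends to zero. This paper asks what such a bidder really loses by not knowing the rival bids in advance. We first show that the worst rivals use only their smallest and largest total bids, which makes bidding exactly a binary forecasting game. We then determine the minimax regret up to a vanishing additive error, for all minimum bids, budgets and reserves. With utility $a\ln x$ and unrestricted bids, it is $\frac a2\ln(T/\ln T)+o(1)$. The main tool is a formula of the same precision for every proper binary loss whose curvature, relative to the logarithmic loss, is Lipschitz and unimodal. We also give an untuned bidding rule that attains the leading term and converges to the Nash equilibrium at rate $1/t$ when all agents use it. Finally, proportional fairness is a threshold: without minimum bids or reserve, the minimax regret of an $\alpha$-fair bidder is logarithmic for $\alpha\le1$ and of order $T^{1-1/\alpha}$ for $\alpha>1$.

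## I. Introduction

Bandwidth and computing capacity are often sold repeatedly to agents who know little about one another. A standard way to sell them is the *Kelly mechanism* [2], which divides the resource in proportion to the payments. Its Nash equilibrium (NE) is nearly efficient [3]. An agent who does not know its rivals, however, must learn what to bid, and pays for this in *regret*.

Ben Mazziane, Mboulou Moutoubi, Altman and De Pellegrini [1] showed that a network tenant running a proportional-fair scheduler values a share $x$ at $a\ln x$, where $a$ counts its users. They cast its bidding problem as online convex optimization. For budget $c$ and minimum bid $\epsilon$, they obtain regret $O(ac\sqrt T/\epsilon)$, or $O(\ln T)$ with a constant that also diverges as $\epsilon\to0$. They observe that tuning generally requires the rivals' budgets, and that for logarithmic utilities the minimum bid removes this need [1, Remark 1].

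This raises a question about the auction itself: *what are the minimum bid and the knowledge of the rivals' budgets actually worth to a learning bidder?* The second quantity turns out to be bounded in $T$ when there is no minimum bid or reserve. An answer therefore needs the minimax regret up to $o(1)$.

To our knowledge, other work on learning in these auctions concerns convergence. Even-Dar et al. [4] treat no-regret play with linear utilities, [5] treats continuous best responses with $\alpha$-fair utilities, and [6] simulates no-regret play in a wider family of mechanisms. In sequential prediction, expansions up to $o(1)$ are known for the logarithmic loss [7], [8] and the square loss [9], [10], where the game has an explicit solution. For general losses, Yamanishi [11] obtained the minimax regret up to $o(\ln T)$ under regularity conditions. Recent work on proper losses determines orders of growth [12], [13].

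### A. Contributions

1. We reduce bidding with logarithmic utility, exactly and for every horizon, to a game with two rival bids (Theorem 1).
2. We compute the value of a broad class of binary forecasting games up to $o(1)$ (Theorem 2).
3. We deduce the bidder's minimax regret for all minimum bids, budgets and reserves (Theorem 3).
4. We give an untuned rule with optimal leading regret and fast convergence in self-play (Theorem 4).
5. We find the leading constant for other valuations and a threshold at proportional fairness (Theorem 5).

**The answer to the question.** Without restrictions on bids, the minimax regret is $\frac a2\ln(T/\ln T)+o(1)$. Knowing that the rivals never bid more than $s_1$ in total saves $\frac a2\ln(1+2a/s_1)+o(1)$. A floor $\epsilon<a$ on the agent's own bid only lowers the leading coefficient from $a/2$ to $(a-\epsilon)/2$.

**The forecasting formula.** Theorem 2 expresses the value as the Jeffreys integral of [8], with $\sqrt T$ replaced by a power of $T$ that varies inside the integral. It contains the logarithmic and square losses as special cases. For the binary games it covers, it improves the error $o(\ln T)$ to $o(1)$.

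### B. Paper outline

Section II states the model. Section III gives the results, Section IV evaluates them on an example, and Section V concludes. Theorem 2 is proved in the supplementary material.

## II. Problem Formulation

We use the single-agent formulation of [1] for the classic Kelly mechanism, and allow each restriction on bids to be absent.

**Bidding.** In round $t$, the agent bids $z(t)\in\mathcal Z=[\epsilon,c]\cap(0,\infty)$, where $0\le\epsilon<c\le\infty$. It then observes $s(t)$, the sum of the rival bids and the seller's reserve $\delta\geq0$. It knows only that $s(t)\in[s_0,s_1]\cap[0,\infty)$, where $0\le s_0<s_1\le\infty$. For agent $i$ in [1], $s_0=\delta+\sum_{j\ne i}\epsilon_j$ and $s_1=\delta+\sum_{j\ne i}c_j$.

**Allocation.** The agent receives the share $x=z/(z+s)$ and the utility $\varphi(z,s)=V(x)-z$.

**Assumption 1.** The valuation $V$ is concave and $C^2$ on $(0,1]$, with $V'>0$.

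It is *$\alpha$-fair* if $V'(x)=ax^{-\alpha}$, with $a>0$ and $\alpha\ge0$.

**Definition 1.** The minimax regret is
$$R_T=\inf_{\mathcal A}\ \sup_{s(1),\dots,s(T)}\ \sup_{y\in\mathcal Z}\ \sum_{t=1}^T\big[\varphi(y,s(t))-\varphi(z(t),s(t))\big],$$
where $\mathcal A$ ranges over deterministic bidding algorithms.

Randomization does not help, since $\varphi$ is concave in $z$ and a random bid can be replaced by its mean.

**Notation.** We write $\Phi_0(q)=q\ln q+(1-q)\ln(1-q)$, and $\mathrm{KL}$ for the binary relative entropy. Constants in $O(\cdot)$ may depend on the model, but not on time.

## III. Minimax Regret in the Repeated Kelly Game

### A. Reduction to two rival bids

Let $\ell_0,\ell_1$ be continuous convex functions on $\mathcal Z$, bounded below. In the *binary game*, the agent picks $z$, the adversary picks $w\in\{0,1\}$, and the agent loses $\ell_w(z)$. Set
$$\Phi(q)=-\inf_{z\in\mathcal Z}\big[(1-q)\ell_0(z)+q\ell_1(z)\big].\tag{1}$$
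This function is convex and continuous on $[0,1]$.

Let $k$ count the ones played so far. By backward induction, the minimax regret of this game is $F_0(0)$, where $F_T(k)=T\Phi(k/T)$ and $F_t(k)=\inf_z\max_w[\ell_w(z)+F_{t+1}(k+w)]$. As in [14], the minimax theorem gives
$$F_t(k)=\max_{q\in[0,1]}\big[(1-q)F_{t+1}(k)+qF_{t+1}(k+1)-\Phi(q)\big].\tag{2}$$
For any continuous convex $\Phi$, we use (2) to define $\mathrm{Val}_T(\Phi)=F_0(0)$.

For $V=a\ln x$, put
$$\ell(z,s)=z+a\ln\frac{z+s}{z(1+s)},\qquad \ell(z,\infty)=z-a\ln z.$$
This loss differs from $-\varphi$ by a function of $s$ alone, which does not affect regret.

**Theorem 1.** *Let $V=a\ln x$, and let $\Phi$ be given by (1) with $\ell_w=\ell(\cdot,s_w)$. Then $R_T=\mathrm{Val}_T(\Phi)$ for every $T$.*

*Proof.* If $s_1<\infty$, restricting the rivals to $\{s_0,s_1\}$ gives $R_T\ge\mathrm{Val}_T(\Phi)$. If $s_1=\infty$, fix $\eta>0$ and an $\eta$-optimal comparator $y_k$ for each final count $k$. Whenever the binary adversary would play $1$, use a finite $s$ for which $\ell(\cdot,s)$ is within $\eta$ of $\ell_1$ at $z(t),y_0,\dots,y_T$. This lowers the regret by at most $(2T+1)\eta$.

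For the converse, write $x=z/(z+s)$. Then
$$\ell(z,s)-\ell(y,s)=z-y+a\ln\frac yz-a\ln\Big(1+x\Big(\frac yz-1\Big)\Big),$$
which is convex in $x$. Choose $\omega\in[0,1]$ with $x=(1-\omega)\frac z{z+s_0}+\omega\frac z{z+s_1}$. For all $y$ simultaneously,
$$\ell(z,s)-\ell(y,s)\le(1-\omega)[\ell_0(z)-\ell_0(y)]+\omega[\ell_1(z)-\ell_1(y)].$$
The agent can compute this weight $\omega_t$ after round $t$.

Take an $\eta$-optimal binary strategy, and feed it independent outcomes $W_u\sim\mathrm{Bernoulli}(\omega_u)$. Let $Z_t$ be its bid in round $t$, and bid $z(t)=\mathbb EZ_t$. Since $Z_t$ is independent of $W_t$ and each $\ell_w$ is convex, the regret against $y$ is at most
$$\mathbb E\sum_t[\ell_{W_t}(Z_t)-\ell_{W_t}(y)]\le\mathrm{Val}_T(\Phi)+\eta.\qquad\blacksquare$$

**Remark 1.** The proof is unchanged if the payment $z$ is replaced by any of the convex increasing payment functions of [1].

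### B. The value of the binary game

**Assumption 2.** The function $\Phi$ is continuous and convex on $[0,1]$, and $C^1$ on $(0,1)$. There are an interval $I=[q_-,q_+]\subset[0,1]$, with $q_-<q_+$, and a Lipschitz function $\lambda:I\to[0,\infty)$ such that
$$\Phi''(q)=\frac{\lambda(q)}{q(1-q)}\ \text{ in the interior of }I,\qquad \Phi''=0\ \text{ outside }I.$$
Moreover, $\Lambda=\max\lambda>0$ and $\lambda$ is *unimodal*: its superlevel sets are intervals.

The function $\lambda$ is the curvature of $\Phi$ relative to $\Phi_0$. Its maximum is the classical constant of prediction with expert advice [15].

**Theorem 2.** *Under Assumption 2,*
$$\mathrm{Val}_T(\Phi)=\Lambda\ln\int_I\frac{T^{\lambda(q)/(2\Lambda)}}{\sqrt{2\pi q(1-q)}}\,dq+O\Big(\frac{(\ln\ln T)^2}{\ln T}\Big).\tag{3}$$

The proof is in the supplementary material. For the logarithmic loss, $\lambda\equiv1$ and (3) gives $\frac12\ln(\pi T/2)$. For the square loss, $\lambda=2q(1-q)$ and it gives $\frac14\ln(T/\ln T)+o(1)$. Both agree with the known expansions.

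### C. Logarithmic valuations

The unconstrained best response is $\mathrm{BR}(s)=(\sqrt{s^2+4as}-s)/2$, with $\mathrm{BR}(\infty)=a$. If $\epsilon\ge\mathrm{BR}(s_1)$ or $c\le\mathrm{BR}(s_0)$, one bid is optimal against every $s$, and $R_T=0$. The next theorem covers all other cases.

Write $x_w=z/(z+s_w)$. For $0<q<1$, let $\zeta(q)$ be the positive solution of
$$z=a\big[1-(1-q)x_0-qx_1\big],\tag{4}$$
and, at $z=\zeta(q)$, define
$$\lambda(q)=a\,\frac{q(1-q)(x_0-x_1)^2}{1-(1-q)x_0^2-qx_1^2}.\tag{5}$$
Extend both functions to $[0,1]$ by continuity.

**Theorem 3.** *Let $V=a\ln x$, $\epsilon<\mathrm{BR}(s_1)$ and $c>\mathrm{BR}(s_0)$. Then $R_T$ is given by (3), with $\lambda$ as in (5) and $I=\{q:\epsilon\le\zeta(q)\le c\}$.*

*Proof.* By Theorem 1, it suffices to check Assumption 2. We have $\ell_w'=1-a(1-x_w)/z$ and $\ell_w''=a(1-x_w^2)/z^2$. Thus (4) defines the unique unconstrained minimizer in (1), and $\zeta$ increases strictly from $\mathrm{BR}(s_0)$ to $\mathrm{BR}(s_1)$.

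The constrained minimizer is $\zeta(q)$ clipped to $[\epsilon,c]$, and $\Phi'=\ell_0-\ell_1$ at that point. Hence $\Phi'$ is continuous, and locally constant outside $I$. Inside $I$, implicit differentiation gives
$$\Phi''=\frac{(\ell_0'-\ell_1')^2}{(1-q)\ell_0''+q\ell_1''},$$
which is (5).

If $s_0>0$, then $\zeta$ and $\lambda$ are smooth on $[0,1]$. If $s_0=0$, then (4) and (5) give
$$\lambda(q)=\frac{a(1-q)}{\sqrt{1+4aq/s_1}}.\tag{6}$$
In both cases $\lambda$ is Lipschitz.

For unimodality, rescale money so that $a=1$, and put $\sigma=1/s_1$. By (4), the numerator of (5) is $v=(x_0-1+z)(1-z-x_1)$ and its denominator is $z(2-z)-v$. Therefore
$$\frac{\lambda}{1+\lambda}=\Big(1-\frac{s_0}{z(z+s_0)}\Big)\Big(1-\frac{1+\sigma z^2}{2-z}\Big)\frac1{1+\sigma z}.\tag{7}$$
The three factors are positive for $0<q<1$. Regard them as functions of $\ln z$.

The first is concave, because the subtracted term $g$ has second derivative $g[(1+x_0)^2-x_0(1-x_0)]\ge0$. The second is concave, because the subtracted term is a power series in $z$ with nonnegative coefficients. The third is log-concave. So the product is log-concave in $\ln z$, and $\lambda$ is unimodal in $q$. ∎

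**Corollary 1.** *Let $V=a\ln x$ and $s_0=0$. For every budget $c>\epsilon$, the following hold.*

1. *If $\epsilon=0$, then* $\displaystyle R_T=\frac a2\ln\frac{T}{(1+2a/s_1)\ln T}+o(1)$.
2. *If $0<\epsilon<a$ and $s_1=\infty$, then* $\displaystyle R_T=\frac{a-\epsilon}2\ln\frac{2(a-\epsilon)T}{\pi\epsilon\ln^2T}+o(1)$.

*Proof.* By (6), $\lambda$ is strictly decreasing, so we apply Laplace's method at $q_-$. In the first case, $q_-=0$ and $\lambda/\Lambda=1-(1+2a/s_1)q+O(q^2)$. The integral in (3) is asymptotic to $\sqrt{T/((1+2a/s_1)\ln T)}$.

In the second case, $q_-=\epsilon/a$, $\Lambda=a-\epsilon$ and $\lambda/\Lambda=(1-q)/(1-q_-)$. The integral is asymptotic to $\sqrt{2(1-q_-)T/(\pi q_-)}\,/\ln T$. ∎

### D. A bidding rule without tuning

Let $\epsilon=0$. The *missed-share rule* bids
$$z(t)=\min\Big\{c,\ \frac at\Big(\frac12+\sum_{u<t}\big(1-x(u)\big)\Big)\Big\}.\tag{8}$$
This is the Krichevsky–Trofimov estimator [16], applied to the share that the agent did not receive. It uses neither the horizon nor any information about the rivals.

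**Theorem 4.** *For logarithmic valuations, the following hold.*

1. *Rule (8) has regret at most $\frac a2(1+\ln T)$ for every $T$ and all rival bids.*
2. *Suppose that $n\ge2$ agents, with weights $a_i>0$ and budgets $c_i\in(0,\infty]$, all use (8). For every $\delta\ge0$, the stage game has a unique NE $\boldsymbol z^*$, and*
$$\frac1n\sum_{i=1}^n\frac{|z_i(t)-z_i^*|}{a_i}\le\frac1{2t}\qquad\text{for all }t\ge1.$$

By comparison, the finite-horizon guarantee for no-regret play in [1] is an averaged gap of order $1/(\epsilon\sqrt T)$. The untuned method of [17] covers general strongly monotone games and noisy feedback, but its bounds involve the size of the gradients, which is unbounded here.

We use a lemma that also covers $\alpha>1$.

**Lemma 1.** *Let $V$ be $\alpha$-fair with $\alpha\ge1$, and let $\epsilon=0$. Put $w_t=ax(t)^{1-\alpha}(1-x(t))$ and $A_t=\sum_{u\le t}w_u$. For any $b_t>0$, the bids $z(t)=\min\{c,(A_{t-1}+b_t)/t\}$ have regret at most*
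$$\sum_{t=1}^T\Big[\frac{b_t}t+w_t\ln^+\frac{A_{t-1}+w_t/2}{A_{t-1}+b_t}\Big].$$

*Proof.* The derivative of $V(z/(z+s))$ in $\ln z$ is $ax^{1-\alpha}(1-x)$, which is nonincreasing. So the regret of round $t$ against $y$ is at most $z(t)-y+w_t\ln(y/z(t))$.

Let $\Psi_t(A)=\sup_{y\in\mathcal Z}(A\ln y-ty)$ and $y_t(A)=\min\{c,A/t\}$. Then $\Psi_0(0)=0$, $\Psi_t'=\ln y_t$ and $\Psi_t(A)-\Psi_{t-1}(A)\le-y_t(A)$. Telescoping $\Psi_T(A_T)$ bounds the regret by
$$\sum_t\Big[z(t)-y_t(A_{t-1})+\int_{A_{t-1}}^{A_t}\ln\frac{y_t(u)}{z(t)}\,du\Big].$$
Here $z(t)=y_t(A_{t-1}+b_t)$. The first difference is at most $b_t/t$. Since $\ln y_t$ is concave, the integral is at most $w_t$ times its midpoint value, which gives the claim. ∎

*Proof of Theorem 4.* For part 1, apply Lemma 1 with $\alpha=1$ and $b_t=a/2\ge w_t/2$.

For part 2, put $y_i^*=a_i(1-x_i^*)$. The equilibrium conditions are $z_i^*=\min\{c_i,y_i^*\}$. With $S^*=\delta+\sum_jz_j^*$, they read $x_i^*=\min\{c_i/S^*,\,a_i/(a_i+S^*)\}$. By monotonicity, the equation $\sum_ix_i^*+\delta/S^*=1$ has exactly one positive solution $S^*$.

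Let $y_i(t)$ be the unclipped bid in (8), and let $e_i(t)=t(y_i(t)-y_i^*)/a_i$. Then
$$|e_i(1)|\le\tfrac12,\qquad e_i(t+1)=e_i(t)-(x_i(t)-x_i^*).$$
The map $y\mapsto\min\{c_i,y\}$ is nondecreasing and concave, and vanishes at $0$. Hence $z_i(t)-z_i^*=\theta_i(y_i(t)-y_i^*)$ with $0\le\theta_i\le z_i^*/y_i^*\le1$.

Put $S=\delta+\sum_jz_j(t)$ and $k_j=\theta_ja_j/(tS)$. The identity $S(x_i-x_i^*)=z_i-z_i^*-x_i^*(S-S^*)$ gives
$$e_i(t+1)=\big[1-(1-x_i^*)k_i\big]e_i(t)+x_i^*\sum_{j\ne i}k_je_j(t).$$
The off-diagonal coefficients are nonnegative, and each column sums to at most $1$. The diagonal coefficients are nonnegative if $z_i^*\le tS$.

To check this, let $s_i^*=S^*-z_i^*$. Since $z_j^*\le\min\{a_j,c_j\}$,
$$tS\ge\delta+\sum_j\min\{a_j/2,c_j\}\ge s_i^*/2+\min\{a_i/2,c_i\}.$$
Also $z_i^*\le c_i$, and $z_i^*\le y_i^*$ implies $z_i^*\le\sqrt{a_is_i^*}\le(a_i+s_i^*)/2$. So $z_i^*\le tS$.

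It follows that $\|\boldsymbol e(t)\|_1\le\|\boldsymbol e(1)\|_1\le n/2$. We conclude with $|z_i(t)-z_i^*|\le a_i|e_i(t)|/t$. ∎

### E. Other valuations

Define
$$\kappa=\sup_{0<x<1}\frac{(1-x)V'(x)^2}{2V'(x)-(1-x)V''(x)}\in(0,\infty].\tag{9}$$
For $\alpha$-fair valuations, the ratio is $a(1-x)x^{1-\alpha}/(2x+\alpha(1-x))$. So $\kappa$ is finite exactly when $\alpha\le1$. It equals $a$ for $V=a\ln x$, and $a/2$ for the Tullock contest $V=ax$.

**Theorem 5.** *Under Assumption 1, $R_T\le\kappa\ln(2\sqrt{T+1})$. If $\epsilon=s_0=0$, then also:*

1. *$R_T/\ln T\to\kappa/2$;*
2. *if $V$ is $\alpha$-fair with $\alpha>1$ and $s_1<\infty$, then $R_T=\Theta(T^{1-1/\alpha})$.*

*Proof.* For $s>0$, let $U(z)=V(z/(z+s))$. Differentiation gives $zU'=x(1-x)V'(x)$, and shows that $U'^2/(-U'')$ is the ratio in (9).

*The logarithmic upper bound.* We use the link between exp-concavity and portfolio selection [18], after a change of variable that absorbs the payment. Suppose $\kappa<\infty$. Then $g=e^{U/\kappa}$ is concave and nondecreasing, including when $s=0$. In the variable $\xi=e^{-z/\kappa}$, the positive function $f(\xi)=e^{\varphi/\kappa}=\xi g(-\kappa\ln\xi)$ satisfies $f''=(\kappa^2g''-\kappa g')/\xi\le0$.

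The two-asset theorem of Cover and Ordentlich [19] can be stated as follows. There is an online choice of interior points $\xi_t$ of a compact interval such that, for all nonnegative affine functions $B_t$ on it,
$$\max_\xi\prod_{t\le T}B_t(\xi)\le2\sqrt{T+1}\prod_{t\le T}B_t(\xi_t).$$
Apply it on $[e^{-c/\kappa},e^{-\epsilon/\kappa}]$, taking for $B_t$ the tangent to the round-$t$ function $f$ at $\xi_t$. Taking logarithms gives the bound.

*Part 1.* Fix $x\in(0,1)$ and a small rational $q>0$. Put $z=qx(1-x)V'(x)$ and $s=z(1-x)/x$. Both are admissible for small $q$. Restrict the rivals to $\{0,s\}$, and consider the resulting binary game.

Since $qU'(z)=1$, the bid $z$ is the minimizer in (1) at $q$. By implicit differentiation, $\Phi$ is $C^2$ near $q$, with $q(1-q)\Phi''(q)=(1-q)U'^2/(-U'')$.

Take $\tau$ with $\tau q$ an integer. Choosing the values $0$ and $1$ in (2) gives $F_0(0)\ge F_\tau(\tau q)-\tau\max\Phi$. Apply Lemma 3 of the supplementary material, and let $T\to\infty$, then $\tau\to\infty$, then $r\to0$. This yields
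$$\liminf_T R_T/\ln T\ge\tfrac12(1-q)\,U'^2/(-U'').$$
Now let $q\to0$ and take the supremum over $x$.

*Part 2, lower bound.* Put $\gamma=\alpha-1$ and $y=T^{-1/\alpha}$, so that $Ty=y^{-\gamma}=T^{\gamma/\alpha}$. Take $T$ large enough that $y\le c$, and fix a small $\eta>0$. If all bids against $s\equiv0$ exceed $\eta y$, the regret is at least $\eta Ty$.

Otherwise, play $s_1$ in the first round whose bid is at most $\eta y$, and $0$ in all other rounds. The regret against $y$ is at least
$$\frac a\gamma\big[(s_1/\eta)^\gamma-(1+s_1)^\gamma\big]y^{-\gamma}-Ty,$$
which exceeds $Ty$ for small $\eta$.

*Part 2, upper bound.* Use Lemma 1 with $b_t=t^{\gamma/\alpha}$, and put $X_t=A_{t-1}+b_t\ge1$. The regret is at most $O(T^{\gamma/\alpha})+\sum_tw_t^2/X_t$. For some constant $C$,
$$w_t\le a(1+s_1/z(t))^\gamma\le C\big(1+(t/X_t)^\gamma\big).$$
Since $t^\gamma\le X_t^\alpha$, this gives $w_t/X_t\le C\psi(X_t)$, where $\psi(X)=1/X+\min\{1,T^\gamma X^{-\alpha}\}$. In particular, $w_t\le X_{t+1}-X_t\le(2C+1)X_t$.

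As $X^\alpha\psi(X)$ increases, $\psi(X_t)\le(2C+2)^\alpha\psi(X)$ on $[X_t,X_{t+1}]$. Therefore
$$\sum_t\frac{w_t^2}{X_t}=O\Big(\int_1^{X_{T+1}}\psi\Big)=O\big(\ln X_{T+1}+T^{\gamma/\alpha}\big).$$
Finally, $X_{T+1}=O(T^\alpha)$. ∎

## IV. Numerical Illustration

We evaluate the formulas at the parameters simulated in [1]: $a=100$, $n=10$, $\epsilon=1$, $c=400$, $\delta=0.1$ and $T=3000$. The fixed-step gradient bound of [1] is $(a/\epsilon+1)(c-\epsilon)\sqrt T\approx2.2\times10^6$. Theorem 5 gives $R_T<470$, and this bound survives the removal of every floor, budget and reserve.

Here $s_0=9.1$ and $s_1=3600.1$. Maximizing (7) gives $\Lambda\approx29$, at a bid near $51$. The minimax regret in this market therefore grows like $14.5\ln T$, compared with $50\ln T$ in the unrestricted market.

## V. Conclusion

A proportional-fair bidder can learn without a minimum bid and without knowing its rivals' budgets. Its worst case is a binary forecasting game, whose value we determined up to $o(1)$. For any stronger degree of fairness, removing the floors and the reserve makes the regret polynomial.

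Two questions remain open. One is the expansion up to $o(1)$ for other valuations, where our reduction to two rival bids is unavailable. The other is the form of (3) when the relative curvature has several separated maxima.

## VI. Supplementary Material: Proof of Theorem 2

We split the game at a time $\tau$ that is polylogarithmic in $T$. After $\tau$, round $t$ costs about $\lambda(m)/(2t)$, where $m$ is the empirical frequency. Before $\tau$, only frequencies with $\lambda\approx\Lambda$ matter, and the game behaves like the logarithmic one.

### A. One round

The first two lemmas hold for any continuous convex $\Phi$. For $t\ge1$ and $m=k/t$, put $G_t(m)=F_t(k)-t\Phi(m)$, so that $G_T=0$. Put $m_w=(k+w)/(t+1)$, and note that $m=(1-m)m_0+mm_1$.

Let $P$ be the affine function that agrees with $\Phi$ at $m_0$ and $m_1$, and let $J=P-\Phi$. Then $J$ is concave, nonnegative on $[m_0,m_1]$, and nonpositive elsewhere.

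**Lemma 2.** *For $1\le t<T$,*
$$G_t(m)=\max_q\big[(1-q)G_{t+1}(m_0)+qG_{t+1}(m_1)+J(q)\big]+tJ(m).\tag{10}$$
*If $\bar\lambda\Phi_0-\Phi$ is convex on $[m_0,m_1]$, then*
$$\max J+tJ(m)\le\tfrac12\bar\lambda\ln(1+1/t).\tag{11}$$

*Proof.* Equation (10) follows from (2) and
$$(t+1)\big[(1-q)\Phi(m_0)+q\Phi(m_1)\big]=tP(m)+P(q).$$

For (11), let $J_0$ be the function $J$ of $\Phi_0$. Then $J\le\bar\lambda J_0$ on $[m_0,m_1]$, so it suffices to treat $\Phi_0$. This is the last-step minimax calculation of [20]. We use
$$\max_q[(1-q)f_0+qf_1-\Phi_0(q)]=\ln(e^{f_0}+e^{f_1}).\tag{12}$$
With $\iota(j)=\exp\int_j^{j+1}\ln u\,du=(j+1)^{j+1}/(ej^j)$, it gives
$$\max J_0+tJ_0(m)=\ln\frac{\iota(k)+\iota(t-k)}{\iota(t)}.$$
Concavity of the logarithm gives $\sqrt{j(j+1)}\le\iota(j)\le j+\frac12$, and (11) follows. ∎

**Lemma 3.** *We have $G_t\ge0$. Let $m=k/\tau$ and $\tau r^2\ge1$. If $q(1-q)\Phi''(q)\ge\lambda_0\ge0$ on $(m-2r,m+2r)\subset(0,1)$, then*
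$$G_\tau(m)\ge\frac{\lambda_0}2\Big(1-\frac1{\tau r^2}\Big)\ln\frac{T+1}{\tau+1}.$$

*Proof.* At every step of (10), take $q$ equal to the current frequency $M_t$. Then $G_\tau(m)\ge\mathbb E\sum_{t=\tau}^{T-1}(t+1)J(M_t)$, and every term is nonnegative.

The process $M_t$ is a Pólya urn martingale with variance at most $1/(4\tau)$. By Doob's inequality, it stays within $r$ of $m$ with probability at least $1-1/(4\tau r^2)$.

On that event, $v=M_t(1-M_t)\ge r/2$, and $\Phi''\ge\lambda_0/(v+1/t)$ on $[m_0,m_1]$. Since $(M_t-m_0)(m_1-M_t)=v/(t+1)^2$,
$$(t+1)J(M_t)\ge\frac{\lambda_0}{2(t+1)}\Big(1-\frac2{r\tau}\Big).$$
Sum over $t$ and use $r\le1/4$. ∎

### B. Parameters and two estimates

From now on Assumption 2 holds. By scaling we take $\Lambda=1$, and we set $\lambda=0$ outside $I$. Let $K$ be a Lipschitz constant of $\lambda$ on $I$. For large $T$, put
$$L=\ln T,\qquad h=L^{-4},\qquad\tau=\lceil L^{10}\rceil,\qquad\beta_t=\tfrac12\ln(T/t),\qquad\beta=\beta_\tau.$$
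Let $d\nu=dq/\sqrt{2\pi q(1-q)}$ on $(0,1)$, and $Z(b)=\int_Ie^{b\lambda}d\nu$. Every interval of length $O(h)$ has $\nu$-measure $O(L^{-2})$. We must show that $F_0(0)=\ln Z(L/2)+O(\ln^2L/L)$.

Integrating near a maximizer of $\lambda$ gives, for a constant $C$,
$$Z(b)\ge e^b/(Cb)\qquad(b\ge1).\tag{13}$$
Let $\mathbb E_b$ denote expectation under $e^{b\lambda}d\nu/Z(b)$ on $I$. By Jensen's inequality and (13), $\exp(b\,\mathbb E_b[1-\lambda])\le e^b\nu(I)/Z(b)=O(b)$. Since $(\ln Z)'=\mathbb E_b\lambda$ and $L/2-\beta=\frac12\ln\tau$,
$$\tfrac12\ln\tau+\ln Z(\beta)=\ln Z(L/2)+O(\ln^2L/L).\tag{14}$$

Next, let $m=k/\tau$ with $\min\{k,\tau-k\}\ge L$. Stirling's formula gives
$$\int_0^1e^{-\tau\mathrm{KL}(m\|q)}d\nu=\frac{\Gamma(k+\frac12)\Gamma(\tau-k+\frac12)\,\tau^\tau}{\sqrt{2\pi}\,\tau!\,k^k(\tau-k)^{\tau-k}}=\frac{1+O(1/L)}{\sqrt\tau}.\tag{15}$$
By Pinsker's inequality, the integrand is at most $e^{-2L^2}$ when $|q-m|>h$. So (15) also holds for the integral over $|q-m|\le h$.

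### C. Upper bound

We first smooth $\lambda$. Let $\Pi$ be the projection of $\mathbb R$ onto $[q_-+2h,q_+-2h]$, and define
$$\tilde\lambda(q)=4Kh+\frac1{2h}\int_{q-h}^{q+h}\max\{\tfrac12,\lambda(\Pi u)\}\,du.$$
For large $T$, this function has the following properties.

- (a) It is $K$-Lipschitz, and $\tilde\lambda'$ is $(K/h)$-Lipschitz.
- (b) We have $\tilde\lambda(q)\ge\lambda(u)$ whenever $|u-q|\le h$.
- (c) We have $\tilde\lambda\le\max\{\frac12,\lambda\}+7Kh$ on $I$, and $\tilde\lambda\le1+4Kh$ everywhere.
- (d) If $\tilde\lambda'(u)\ne0$, then $\Phi''\ge1$ on $(u-h,u+h)$.

The first three follow from the Lipschitz bound. For (d), a nonzero derivative forces $[u-h,u+h]\subset I$ and $\lambda(\Pi(u\pm h))>\frac12$ for one of the signs. Hence $\lambda\ge\frac14$ on that interval.

**Lemma 4.** *There is a constant $C_1$ such that $G_t(m)\le\beta_t\tilde\lambda(m)+C_1L^5/t$ for $\tau\le t\le T$.*

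*Proof.* We use backward induction from $G_T=0$. Put $\theta=\beta_{t+1}(\tilde\lambda(m_1)-\tilde\lambda(m_0))$, so that $|\theta|\le KL/t<h/2$. By (10), (a) and the induction hypothesis,
$$G_t(m)\le\beta_{t+1}\tilde\lambda(m)+\frac{KL}{ht^2}+\max_q[J(q)+\theta(q-m)]+tJ(m)+\frac{C_1L^5}{t+1}.$$

If $\theta\ne0$, then (d) gives $J''\le-1$ within distance $h/2$ of $[m_0,m_1]$. Since $J'(m_0)\ge0\ge J'(m_1)$, the maximum is attained within $|\theta|$ of $[m_0,m_1]$. In all cases it is therefore at most $\max J+|\theta|(|\theta|+1/t)$.

By (11) and (b), $\max J+tJ(m)\le(\beta_t-\beta_{t+1})\tilde\lambda(m)$. The new error terms are $O(L^5/t^2)$, with a constant independent of $C_1$. This closes the induction. ∎

For the early rounds we use a form of Vovk's mixability [21]. For $u\in(0,\infty)^{\tau+1}$, let $\mathcal N(u)$ be the value of $e^{F_0(0)}$ when (2) is started from $F_\tau=\ln u$.

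The function $\Phi_0-\Phi$ is convex and continuous, so it is the supremum of its affine minorants $A$. By (12), one step of (2) reads
$$e^{F_t(k)}=\sup_A\big[e^{A(0)}e^{F_{t+1}(k)}+e^{A(1)}e^{F_{t+1}(k+1)}\big].$$
Thus $\mathcal N$ is a supremum of linear forms with nonnegative coefficients. In particular, it is monotone, positively homogeneous, and subadditive over sums and integrals.

For an affine function $B\le\Phi$, let $u_B(k)=e^{\tau B(k/\tau)}$. Backward induction in (2) gives $\mathcal N(u_B)\le1$. The tangent $B_q$ to $\Phi$ at $q$ satisfies $B_q(m)\ge\Phi(m)-\mathrm{KL}(m\|q)$, again because $\Phi_0-\Phi$ is convex.

Let $I'$ be the $h$-neighborhood of $I$ in $(0,1)$. If $k/\tau\in I$ and $\min\{k,\tau-k\}\ge L$, then Lemma 4, (a) and (15) give
$$e^{F_\tau(k)}\le(1+O(1/L))\sqrt\tau\int_{I'}e^{\beta\tilde\lambda(q)}u_{B_q}(k)\,d\nu(q).$$

Every other $k$ satisfies $e^{F_\tau(k)}\le4e^\beta u_B(k)$ for one of $O(L)$ affine minorants $B$. Indeed, $e^{G_\tau}\le2e^\beta$ by Lemma 4 and (c). We take one nearly touching minorant for each $k$ with $\min\{k,\tau-k\}<L$, and one for each component of $[0,1]\setminus I$, where $\Phi$ is affine.

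Applying $\mathcal N$ to the sum of these bounds gives
$$e^{F_0(0)}\le(1+O(1/L))\sqrt\tau\int_{I'}e^{\beta\tilde\lambda}d\nu+O(Le^\beta).$$
By (c), the integral is at most $(1+O(L^{-3}))Z(\beta)+O(e^{\beta/2}+L^{-2}e^\beta)$. Using (13), we conclude that
$$F_0(0)\le\tfrac12\ln\tau+\ln Z(\beta)+O(1/L).\tag{16}$$

### D. Lower bound

Let $\rho=6\ln L/L$ and
$$I_*=\{q\in[q_-+3h,\,q_+-3h]:\lambda(q)\ge1-\rho\}.$$
By unimodality, $I_*$ is an interval. Since $e^{-\beta\rho}\le L^{-2}$, (13) gives
$$Z_*:=\int_{I_*}e^{\beta\lambda}d\nu=(1-O(1/L))Z(\beta).$$

Draw $Q$ from the law $d\mu=e^{\beta\lambda}d\nu/Z_*$ on $I_*$. Given $Q$, draw independent outcomes $W_1,\dots,W_\tau\sim\mathrm{Bernoulli}(Q)$. Let $M$ be their mean, and let $\hat q_t=\mathbb E[Q\mid W_1,\dots,W_t]\in I_*$.

Write $D(u\|v)=\Phi(u)-\Phi(v)-\Phi'(v)(u-v)$. Taking $q=\hat q_t$ in (2) for $0\le t<\tau$ gives
$$\begin{aligned}F_0(0)&\ge\mathbb E\Big[G_\tau(M)+\tau\Phi(M)-\sum_{t<\tau}\Phi(\hat q_t)\Big]\\&=\mathbb EG_\tau(M)+\tau\,\mathbb ED(M\|Q)+\sum_{t<\tau}\mathbb ED(Q\|\hat q_t).\end{aligned}\tag{17}$$

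By Hoeffding's inequality, the event $\mathcal E=\{|M-Q|\le h\}$ fails with probability at most $2e^{-2L^2}$. On $\mathcal E$, Lemma 3 applies with $r=h$ and $\lambda_0=\lambda(Q)-3Kh$. Since $G_\tau\ge0$,
$$\mathbb EG_\tau(M)\ge\beta\,\mathbb E\lambda(Q)-O(1/L).\tag{18}$$

We have $\lambda\ge1-2\rho$ between $Q$ and $\hat q_t$, and on $\mathcal E$ also between $M$ and $Q$. For these pairs, $D\ge(1-2\rho)\mathrm{KL}$. Off $\mathcal E$, we have $\mathrm{KL}(M\|Q)\le\ln(1/h)$. So the last two terms of (17) sum to at least $(1-2\rho)Y-O(1/L)$, where
$$\begin{aligned}Y&=\tau\,\mathbb E\,\mathrm{KL}(M\|Q)+\sum_{t<\tau}\mathbb E\,\mathrm{KL}(Q\|\hat q_t)\\&=\mathbb E\Big[\tau\Phi_0(M)-\sum_{t<\tau}\Phi_0(\hat q_t)\Big]=-\mathbb E\ln\int e^{-\tau\mathrm{KL}(M\|q)}d\mu(q).\end{aligned}$$
The last equality is the chain rule for the entropy of $(W_1,\dots,W_\tau)$.

The inner integral never exceeds $1$. On $\mathcal E$, (15) and the Pinsker bound show that it is at most $(1+O(1/L))\,e^{\beta\lambda(Q)}/(\sqrt\tau Z_*)$. Hence
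$$Y\ge\tfrac12\ln\tau+\ln Z_*-\beta\,\mathbb E\lambda(Q)-O(1/L).$$
The right side is at most $\frac12\ln\tau+\beta\rho+O(1)=O(\ln L)$. Multiplying it by $1-2\rho$ therefore loses at most $O(\ln^2L/L)$. Together with (17) and (18), this gives
$$F_0(0)\ge\tfrac12\ln\tau+\ln Z(\beta)-O(\ln^2L/L).$$
Combining this with (16) and (14) proves Theorem 2. ∎
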